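# HOW FAR CAN THE HIGHEST POSTERIOR MODEL OVERFIT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In orthogonal regression the highest posterior model is known to underfit. We ask how much of this survives correlation when the errors are normal with known variance and the coefficients are drawn from the spike and slab prior used in the analysis. Let $w$ be the prior inclusion probability, $L=\log(1/w)$, and $\gamma\ge1$ the standardized hypervariance. For small $w$ and sufficiently many predictors and observations, the worst ratio, over designs, of expected selected size to expected true size has exact order $\min\{\gamma^2/L,\ \gamma/\log L,\ L/\log L\}$. The worst prediction error per true predictor has order $L$ times this. If $\gamma\to\infty$ and $\gamma=o(L/\log L)$, the two quantities are asymptotic to $\gamma^2/(2L)$ and $\gamma^2$. Overfitting therefore becomes possible at $\gamma\sim\sqrt{2L}$, and the selected model can predict $\gamma$ times worse than the null model. For $K$ equicorrelated predictors, with $w$ of order $1/K$ and $\gamma$ of order $\log K$, we find the limit law of the selected size on the scale $(\log K/\log\log K)^{1/2}$.

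## 1. INTRODUCTION

Consider selecting variables in the regression model

$$Y=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_n), \tag{1}$$

where the $K$ columns of $X$ have unit length. A common Bayesian approach gives $\theta$ a spike and slab prior and reports the model of highest posterior probability.

Dey, Ishwaran, and Rao (2008) studied this rule for orthogonal designs and found that its characteristic error is underfitting. To reduce that error they rescaled the responses, following Ishwaran and Rao (2005). They suggested that the rescaled rule may work best with sparse priors, and their simulations led them to propose that the theory might hold approximately for correlated designs.

In this paper we determine how far the tendency to underfit extends. We take the prior to be sparse and exactly correct, so that no failure can be blamed on calibration. A model drawn from the posterior then has the right expected size in every design. The posterior mode does not.

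### 1.1. Main Results

Write $w$ for the prior inclusion probability, $\gamma\geq 1$ for the slab variance of $\theta_k$, and $L=\log(1/w)$. For small $w$, sufficiently large $K$, and $n\ge K$, our findings are as follows.

1. The highest posterior model can be larger on average than the true model by a factor of order
$$\Psi=\min\Big\{\frac{\gamma^2}{L},\ \frac{\gamma}{\log L},\ \frac{L}{\log L}\Big\}, \tag{2}$$
and no design gives a larger order. Its worst prediction error per true predictor has order $L\Psi$. This reaches $L^2/\log L$, whereas the posterior mean always achieves $O(L)$ (Theorems 1–3).
2. For $1\ll\gamma\ll L/\log L$ we obtain the exact constants. They place the boundary of underfitting at $\gamma\sim\sqrt{2L}$ (Theorem 4).
3. Any fixed positive equicorrelation produces unbounded overfitting when $w$ is of order $1/K$ and $\gamma$ is of order $\log K$ (Theorem 5).

### 1.2. Earlier Work

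Barbieri and Berger (2004) showed that the median model is optimal for prediction in orthogonal designs. Barbieri, Berger, George, and Ročková (2021) examined correlated designs, including duplicated predictors, and compared the median and highest posterior models in detail for two predictors. The splitting of posterior mass among similar models is well known; see also George (2010). It is one ingredient of our examples. Berger, García-Donato, and Pericchi (2026) report data for which the highest posterior model is the full model, and they trace this to the choice of model prior.

The closest design-free guarantee is that of Abramovich and Grinshtein (2010). They prove an oracle inequality for the posterior mode under a $g$-prior, with constants that depend on the slab variance. Under conditions on the design and the signal, Narisetty and He (2014), Castillo, Schmidt-Hieber, and van der Vaart (2015), and Rossell (2022) show that the posterior concentrates on the true model, which also controls its mode. Foster and George (1994) and Birgé and Massart (2007) identified the penalty needed to keep pure noise out of a model. In our examples the penalty is large enough for that purpose, and noise variables enter only because a signal is present.

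We know of no earlier matching bounds, over all designs, for the size or prediction error of the mode under its own prior. Proofs are in Appendix A. Appendix B treats full-rank designs and an estimated variance.

## 2. THE SPIKE AND SLAB MODEL

Each index $k$ belongs to the true model $\alpha_0$ independently with probability $w\le 1/2$. Given $\alpha_0$, the coefficients are independent, with

$$\theta_k\sim N(0,\gamma)\ \text{ for }k\in\alpha_0,\qquad \theta_k=0\ \text{ otherwise.} \tag{3}$$

All expectations refer to (1) and (3) jointly. Put $s=Kw=E|\alpha_0|$ and $\ell=\log\{(1-w)/w\}$.

This covers both hierarchies of Dey et al. (2008), with a common hypervariance and known error variance $\sigma^2$. If the original columns have squared length $n$ and coefficients $\beta$, then $\theta=\sqrt n\beta/\sigma$. In the rescaled hierarchy $\gamma$ is the hypervariance itself. In the nonscaled hierarchy it is $n/\sigma^2$ times the hypervariance.

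By conjugacy, the score $S(\alpha)=2\log\{\pi(\alpha|Y)/\pi(\emptyset|Y)\}$ equals

$$S(\alpha)=\max_{b:\,\operatorname{supp}b\subseteq\alpha}\Big\{2Y'Xb-\|Xb\|^2-\frac{\|b\|^2}{\gamma}\Big\}-\log\det(I+\gamma X_\alpha'X_\alpha)-2\ell|\alpha|. \tag{4}$$

The highest posterior model $\hat\alpha$ maximizes $S$, with ties broken by a fixed ordering. Let $\hat\theta$ be the posterior mean within $\hat\alpha$, which is the maximizing $b$ in (4). We measure performance per expected true predictor:

$$\mathrm{Size}=\frac{E|\hat\alpha|}{s},\qquad \mathrm{FP}=\frac{E|\hat\alpha\setminus\alpha_0|}{s},\qquad \mathrm{PE}=\frac{E\|X\hat\theta-X\theta\|^2}{s}.$$

We say that the rule overfits if $\mathrm{Size}>1$.

The following elementary facts serve as benchmarks. Recall that the median model keeps the predictors whose posterior inclusion probability is at least $1/2$. Total risk is the expected number of misclassified predictors.

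**THEOREM 1.** *Assume (1) and (3).*

*(i) If the design is orthogonal, then $\mathrm{Size}\le1$.*

*(ii) In every design, the median model has expected size at most $2s$ and total risk at most $s$.*

*(iii) In every design, the null model has prediction error $\gamma s$, and the model averaged posterior mean has prediction error at most $s\min\{\gamma,\,16L+12\}$.*

## 3. BOUNDS THAT HOLD IN EVERY DESIGN

The mode is at least as probable as both the true model and the null model. This limits how atypical it can be under the prior. The limit is expressed through

$$B=\min\{\gamma/2+2,\ L+1\}.$$

**THEOREM 2.** *Assume (1) and (3). For every design, every $A\ge1$, and every $0<\delta<1$,*

$$\mathrm{Size}\cdot\Big\{\frac{(1-\delta)\ell}{1+\gamma}+\log A\Big\}\le B+A\delta^{-1/2}, \tag{5}$$

$$\sqrt{\mathrm{PE}}\le\sqrt\gamma+\Big(\frac{2L\cdot\mathrm{Size}+2\delta^{-1/2}}{1-\delta}\Big)^{1/2}, \tag{6}$$

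$$\mathrm{PE}\le16L\cdot\mathrm{Size}+24L+31. \tag{7}$$

The two terms in braces in (5) are the two ways in which an overfit mode is atypical. Each of its coefficients must be large, and it must have more coefficients than the prior expects. Taking $A=L/\log L$ shows that $\mathrm{Size}\le(1+o(1))L/\log L$ as $w\to0$, uniformly in the design and the hypervariance.

## 4. DESIGNS THAT ATTAIN THE BOUNDS

Suprema below are over all $n\times K$ designs with unit columns.

### 4.1. The Exact Order

**THEOREM 3.** *There are absolute positive constants $c,C,w_0,\gamma_0$ with the following property. Assume (1) and (3), with $w\le w_0$, $\gamma\ge1$, $s\ge4\max\{1,L/\gamma\}$, and $n\ge K$. Then, with $\Psi$ as in (2),*

$$c\Psi\le\sup_X\mathrm{Size}\le C\Psi,\qquad cL\Psi\le\sup_X\mathrm{PE}\le CL\Psi .$$

*If $\gamma\ge\gamma_0$, a single design has both $\mathrm{FP}\ge c\Psi$ and $\mathrm{PE}\ge cL\Psi$.*

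There are thus three regimes.

| Hypervariance | Order of worst Size | Order of worst PE | Posterior mean, any design |
|---|---|---|---|
| $1\le\gamma\le L/\log L$ | $\gamma^2/L$ | $\gamma^2$ | at most $\gamma$ |
| $L/\log L\le\gamma\le L$ | $\gamma/\log L$ | $\gamma L/\log L$ | at most $\gamma$ |
| $\gamma\ge L$ | $L/\log L$ | $L^2/\log L$ | $O(L)$ |

The last row allows arbitrarily large $\gamma$, so it includes the nonscaled hierarchy. Its BIC-like penalty therefore gives no uniform protection against overfitting. The unfavorable design depends on $\gamma$, so this does not conflict with consistency at a fixed design.

The example is built from orthogonal blocks. Each block contains many copies of a direction $f$, which carry the signal. It also contains about $1/w$ *decoys*, each of which combines $f$ with a direction of its own. Selecting a copy of $f$ costs about $2L$ in (4). So does selecting a decoy, but the luckiest decoys recover nearly all of that cost by fitting noise. Many lucky decoys can then reproduce the signal more cheaply than one true predictor, and each adds an error of order $L$ to the fit.

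### 4.2. Exact Constants and Calibration

The preceding design loses constant factors, partly because the signal strength is random and partly because a few decoys can fit a share of it. A second design removes both losses. It spreads the signal over many directions, and it arranges the decoys in teams that are useful only when nearly complete.

**THEOREM 4.** *Assume (1) and (3), with $n\ge K$. Let $w\to0$, $\gamma\to\infty$, $\gamma/L\to0$, and $s\gamma/L\to\infty$. Then each of $\sup_X\mathrm{Size}$, $\sup_X\mathrm{FP}$, and $\sup_X\mathrm{PE}/(2L)$ lies between*

$$(1-o(1))\frac{\gamma}{2L/\gamma+4\log L}\qquad\text{and}\qquad(1+o(1))\frac{\gamma}{2L/\gamma+2\log L}.$$

*In particular, if $\gamma=o(L/\log L)$, then*

$$\sup_X\mathrm{Size}\sim\sup_X\mathrm{FP}\sim\frac{\gamma^2}{2L},\qquad \sup_X\mathrm{PE}\sim\gamma^2 .$$

Consider $\gamma=a\sqrt{2L}$ for a fixed $a>0$. The worst size ratio then tends to $a^2$. If $a<1$, the conclusion of Theorem 1(i) eventually holds in every design. If $a>1$, there are designs in which the false selections alone outnumber the true predictors on average.

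Prediction breaks down sooner. Throughout the range $1\ll\gamma\ll L/\log L$, the highest posterior model can have asymptotically $\gamma$ times the error of the null model, which ignores the data.

## 5. EQUICORRELATED PREDICTORS

The designs of Section 4 are tailored to the prior. We now show that overfitting also occurs in a standard design with no duplicated columns.

**THEOREM 5.** *Assume (1) and (3), with $X'X=(1-\rho)I+\rho\mathbf 1\mathbf 1'$ for a fixed $\rho\in(0,1)$. Let $K\to\infty$ with $s=Kw$ fixed and $(1-\rho)\gamma/(2\log K)\to\tau^2\in(0,\infty)$. Then*

$$\Big(\frac{\log\log K}{\log K}\Big)^{1/2}|\hat\alpha|\ \xrightarrow{\ d\ }\ \sqrt{2/3}\;\operatorname{dist}(W,\mathbb Z),\qquad W=\sum_{i=1}^{N}U_i\,1\{|U_i|<1\},$$

*where $N$ is Poisson with mean $s$, each $U_i$ is $N(0,\tau^2)$, and these variables are independent.*

The limit is positive with probability $1-\exp\{-sP(|U_1|<1)\}$. Hence $E|\hat\alpha|\to\infty$, however small $\rho$ is. At $\rho=0$ we have $E|\hat\alpha|\le s$, and the median model has expected size at most $2s$ for every $\rho$.

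Here the overfitting is caused by underfitting. The true predictors with $|U_i|<1$ are too weak to be selected, and they leave a signal $W$ unexplained in the common factor. On this scale a lucky noise variable contributes about $+1$ or $-1$ to that factor. A few of them remove the nearest integer to $W$. The remainder is absorbed most cheaply by adding many noise variables of opposite signs and adjusting each coefficient slightly.

## 6. DISCUSSION

With a correct sparse prior, underfitting on average is a design-free property of the highest posterior model up to $\gamma\sim\sqrt{2\log(1/w)}$, and it fails beyond that point. For larger hypervariances, the mode can have many times the total risk of the null model. The median model and the posterior mean are protected by Theorem 1. This adds support to the preference of Dey et al. (2008) for procedures built on the posterior mean.

Our results concern sparse limits, and the effects grow slowly with $K$. They do not contradict the simulations of Dey et al., which used $K=14$ and a uniform model prior. We have also not found the exact constant in every regime. Theorem 4 leaves a factor of at most two when $\gamma=o(L)$ is of order $L/\log L$ or larger. For $\gamma$ of order $L$ or larger we determine only the order.

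## REFERENCES

Abramovich, F. & V. Grinshtein (2010) MAP model selection in Gaussian regression. *Electronic Journal of Statistics* 4, 932–949.

Barbieri, M.M. & J.O. Berger (2004) Optimal predictive model selection. *Annals of Statistics* 32, 870–897.

Barbieri, M.M., J.O. Berger, E.I. George, & V. Ročková (2021) The median probability model and correlated variables. *Bayesian Analysis* 16, 1085–1112.

Berger, J., G. García-Donato, & L. Pericchi (2026) Objective model prior probabilities in variable selection. arXiv:2603.19728.

Birgé, L. & P. Massart (2001) Gaussian model selection. *Journal of the European Mathematical Society* 3, 203–268.

Birgé, L. & P. Massart (2007) Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* 138, 33–73.

Castillo, I., J. Schmidt-Hieber, & A. van der Vaart (2015) Bayesian linear regression with sparse priors. *Annals of Statistics* 43, 1986–2018.

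Dey, T., H. Ishwaran, & J.S. Rao (2008) An in-depth look at highest posterior model selection. *Econometric Theory* 24, 377–403.

Foster, D.P. & E.I. George (1994) The risk inflation criterion for multiple regression. *Annals of Statistics* 22, 1947–1975.

George, E.I. (2010) Dilution priors: Compensating for model space redundancy. *IMS Collections* 6, 158–165.

Ishwaran, H. & J.S. Rao (2005) Spike and slab variable selection: Frequentist and Bayesian strategies. *Annals of Statistics* 33, 730–773.

Narisetty, N.N. & X. He (2014) Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* 42, 789–817.

Rossell, D. (2022) Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Analysis* 17, 565–591.

Russo, D. & J. Zou (2016) Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS 2016*.

## APPENDIX A: Proofs

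Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $P_\alpha$ for the projection onto the span of $X_\alpha$. The absolute constants $c$ and $C$ may change from line to line. A predictor is *active* if it belongs to $\alpha_0$.

Our performance measures depend on $X$ only through $X'X$, and every correlation matrix is available when $n\ge K$. We may therefore describe designs in any ambient dimension. If the columns split into mutually orthogonal blocks, both $S$ and the prediction loss add over blocks.

We begin with three lemmas. The first is a change of measure argument, similar to the information bounds of Russo and Zou (2016). The second uses the usual union bound over models (cf. Birgé and Massart, 2001).

**LEMMA A.1.** *Given $Y$, draw $\theta^*$ from the posterior within $\hat\alpha$, independently of $(\alpha_0,\theta)$. For every measurable $\psi\ge0$,*

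$$E\psi(\hat\alpha,\theta^*,Y)\le\log Ee^{\psi(\alpha_0,\theta,Y)}+sB .$$

**Proof.** Keeping one term of the posterior mixture gives

$$\pi(\hat\alpha|Y)\,E\big(e^{\psi(\hat\alpha,\theta^*,Y)}\,\big|\,Y\big)\le E\big(e^{\psi(\alpha_0,\theta,Y)}\,\big|\,Y\big).$$

Take logarithms and expectations, and apply Jensen's inequality on each side. It remains to show that $E\{-\log\pi(\hat\alpha|Y)\}\le sB$.

First, $\pi(\hat\alpha|Y)\ge\pi(\alpha_0|Y)$. The conditional entropy $E\{-\log\pi(\alpha_0|Y)\}$ is at most the entropy of $\alpha_0$, which is at most $s(L+1)$.

Second, $\pi(\hat\alpha|Y)\ge\pi(\emptyset|Y)$. Let $P_Y$ be the marginal law of $Y$. By convexity of the Kullback–Leibler divergence,

$$E\{-\log\pi(\emptyset|Y)\}=-K\log(1-w)+\mathrm{KL}\{P_Y\,\|\,N(0,I)\}\le2s+\tfrac12E\|X\theta\|^2=2s+\tfrac12\gamma s.\qquad\blacksquare$$

**LEMMA A.2.** *For $0<\delta<1$ define $Z_\delta(v)=\max_\alpha\{(1-\delta)\|P_\alpha v\|^2/2-L|\alpha|\}\ge0$. Then*

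$$EZ_\delta(\varepsilon)\le\log Ee^{Z_\delta(\varepsilon)}\le s\delta^{-1/2}.$$

*Moreover, if $\theta^*$ is any vector supported on a model $\alpha^*$ and $\varepsilon^*=Y-X\theta^*$, then*

$$\|X\theta^*-X\theta\|^2\le16L(|\alpha_0|+|\alpha^*|)+8Z_{1/2}(\varepsilon)+8Z_{1/2}(\varepsilon^*). \tag{A.1}$$

**Proof.** The chi-square moment generating function gives

$$Ee^{Z_\delta(\varepsilon)}\le\sum_\alpha(w\delta^{-1/2})^{|\alpha|}\le\exp(s\delta^{-1/2}).$$

For (A.1), put $\alpha=\alpha_0\cup\alpha^*$. Then $X\theta^*-X\theta=P_\alpha\varepsilon-P_\alpha\varepsilon^*$, and $\|P_\alpha v\|^2\le4L|\alpha|+4Z_{1/2}(v)$ for every $v$. $\blacksquare$

**LEMMA A.3.** *Let $f,e_1,e_2,\dots$ be orthonormal. Suppose the columns consist of copies of $f$ and the vectors $x_j=(e_j+\kappa f)/\sqrt{1+\kappa^2}$. Put $u_0=f'Y$, $u_j=e_j'Y$, and*

$$g=\frac{\gamma}{1+\kappa^2},\qquad d=\frac g{1+g},\qquad p=2\ell+\log(1+g),\qquad a_j=p-du_j^2 .$$

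*The model made of $i$ copies of $f$ and $\{x_j:j\in J\}$ has score $u_0^2-\Gamma$, where its cost $\Gamma$ is*

$$\Gamma=\sum_{j\in J}a_j+2\ell i+\frac{R^2}{V}+\log V,\qquad R=u_0-\kappa d\sum_{j\in J}u_j,\qquad V=1+i\gamma+\kappa^2d|J|. \tag{A.2}$$

*For $j\in J$, its fitted mean has $e_j$-coordinate $du_j+\kappa dR/V$.*

**Proof.** Under this model the variables $b_j=\theta_j/\sqrt{1+\kappa^2}$, $j\in J$, are independent $N(0,g)$. The corresponding $u_j$ are therefore independent $N(0,1+g)$. Given them, the $b_j$ are independent $N(du_j,d)$, and $u_0$ is $N(\kappa d\sum_Ju_j,V)$ with covariance $\kappa d$ with each $b_j$. Dividing the resulting density by the null density and including the prior odds gives (A.2). Conditioning on $u_0$ gives the fitted mean. $\blacksquare$

**Proof of Theorem 1.** (i) Predictor $k$ is selected when $|x_k'Y|>z$, where

$$z^2=(1+1/\gamma)\{2\ell+\log(1+\gamma)\}\ge1.$$

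With $v=\sqrt{1+\gamma}$, this threshold satisfies $(1-w)\phi(z)=w\phi(z/v)/v$. The probability of a false selection is at most $2(1-w)\phi(z)/z=2w\phi(z/v)/(vz)$. The probability of a false omission is at least $2wz\phi(z/v)/v$, which is no smaller.

(ii) The size of the median model is at most twice the sum of the posterior inclusion probabilities, and that sum has mean $s$. The median model is the Bayes rule for total risk, and the null model has total risk $s$.

(iii) We have $E\|X\theta\|^2=\gamma s$, and the posterior mean is the Bayes rule for prediction. Its error also equals $\frac12E\|X\theta^*-X\theta\|^2$, where $(\alpha^*,\theta^*)$ is a conditionally independent draw from the full posterior. Because $(\alpha^*,\theta^*,Y)$ has the law of $(\alpha_0,\theta,Y)$, Lemma A.2 bounds this by $s(16L+8\sqrt2)$. $\blacksquare$

**Proof of Theorem 2.** Let $k\in\hat\alpha$. Setting the $k$th coordinate of $\hat\theta$ to zero lowers the expression in braces in (4) by exactly $(1+1/\gamma)\hat\theta_k^2$. Deleting $k$ saves $2\ell$ and does not increase the determinant. Optimality of $\hat\alpha$ therefore gives $(1+1/\gamma)\hat\theta_k^2\ge2\ell$, and so

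$$\frac{\ell|\hat\alpha|}{1+\gamma}\le\frac{\|\hat\theta\|^2}{2\gamma}\le\frac{E(\|\theta^*\|^2\,|\,Y)}{2\gamma},$$

with $\theta^*$ as in Lemma A.1. Apply that lemma to $\psi=(1-\delta)\|\theta\|^2/(2\gamma)+|\alpha|\log A$. Since

$$Ee^{\psi(\alpha_0,\theta,Y)}=(1-w+wA\delta^{-1/2})^K\le\exp(sA\delta^{-1/2}),$$

we obtain (5).

Next, $X\hat\theta=QY$ for a symmetric ridge smoother $Q$ with eigenvalues in $[0,1]$ and $Q=QP_{\hat\alpha}$. Hence

$$\|X\hat\theta-X\theta\|\le\|X\theta\|+\|P_{\hat\alpha}\varepsilon\|.$$

Also $(1-\delta)\|P_{\hat\alpha}\varepsilon\|^2\le2L|\hat\alpha|+2Z_\delta(\varepsilon)$. Minkowski's inequality and Lemma A.2 give (6).

Finally, apply Lemma A.1 to $\psi=Z_{1/2}(Y-X\theta)$. This yields $EZ_{1/2}(\varepsilon^*)\le s(\sqrt2+L+1)$. By Jensen's inequality, $s\cdot\mathrm{PE}\le E\|X\theta^*-X\theta\|^2$. Now (A.1) gives (7). $\blacksquare$

**Proof of Theorem 3.** We take $\gamma_0$ large and then $w_0$ small.

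*Step 1: Upper bounds.* Use $\delta=1/2$. With $A=1$, (5) gives $\mathrm{Size}\le C\gamma^2/L$. If $\gamma\le\sqrt L$, this is $C\Psi$. If $\gamma>\sqrt L$, the choice $A=\sqrt L$ also gives $\mathrm{Size}\le C\min\{\gamma,L\}/\log L$. Thus $\mathrm{Size}\le C\Psi$ in all cases.

For $\gamma\le L$ we have $1\le\gamma\le L\Psi$, so (6) gives $\mathrm{PE}\le CL\Psi$. For $\gamma>L$ we have $\Psi\ge1$, and (7) gives the same bound.

*Step 2: The design for $\gamma\ge\gamma_0$.* Define

$$\lambda=\max\{1,L/\gamma\},\qquad T^2=\gamma\lambda\ge L,\qquad t=\sqrt{2L},$$

$$\Delta=L/\gamma+\log L,\qquad m=\lfloor10^{-4}L/\Delta\rfloor,\qquad \kappa=T/(mt).$$

Observe that $\lambda\Psi=\min\{\gamma,L/\log L\}\le 2L/\Delta$. We may therefore assume that $m\ge2000$ and $m\ge c\lambda\Psi$.

A block is the design of Lemma A.3 with $\lceil\lambda/w\rceil$ copies of $f$ and $\lceil1/w\rceil$ decoys $x_j$. It has at most $4\lambda/w$ columns. Use $\lfloor s/(4\lambda)\rfloor\ge s/(8\lambda)$ orthogonal blocks, and make any remaining columns orthogonal to all others.

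Since $1/g=1/\gamma+\lambda/(2m^2L)$, we have

$$\tfrac12\min\{\gamma,L\}\le g\le L^3,\qquad d\ge\tfrac12,\qquad p\ge2L,\qquad\kappa^2\le\gamma .$$

Within a block, consider the following event:

- no decoy is active, and $T\le u_0\le2T$;
- every decoy has $|u_j|\le t$;
- at least $6m$ decoys are *lucky*, meaning that $u_j\ge(2L-4\log L)^{1/2}$.

This event has probability at least $c$. Indeed, no decoy is active with probability at least $1/4$. By the Paley–Zygmund and Markov inequalities, the number of active copies lies in $[\lambda/2,32\lambda]$ with probability at least $1/16$. Given such a true model, $u_0$ is centered normal with variance in $[T^2/2,33T^2]$, and the $u_j$ are standard normal, all independent. The second requirement then fails with probability $O(L^{-1/2})$. The number of lucky decoys is binomial with mean at least $cL^{3/2}$, whereas $6m\le L$.

On this event every $a_j$ is nonnegative. A lucky decoy has

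$$a_j\le\log(1+L^3)+4\log L+2L/g\le12\Delta .$$

*Step 3: A cheap model made of decoys.* Add lucky decoys one at a time until $\kappa d\sum u_j$ first reaches $u_0$. Each increment lies in $[T/(3m),T/m]$. We therefore stop with between $m$ and $6m$ decoys and with $|R|\le T/m$. The value $V^*$ of $V$ for this model satisfies

$$\frac{T^2}{4mL}\le V^*\le1+6m\kappa^2d\le1+\frac{3T^2}{mL}.$$

Its cost is thus at most

$$72m\Delta+4L/m+\log V^*\le L/100+\log V^* . \tag{A.3}$$

*Step 4: Every minimizer of the cost is large.* The null model has cost $u_0^2\ge T^2$, which exceeds (A.3). Every other model has $V\ge1+\kappa^2d\ge V^*/(6m)$. Hence every minimizer satisfies

$$\sum_{j\in J}a_j+2\ell i+\frac{R^2}V\le\frac L{100}+\log(6m)\le\frac L{50}. \tag{A.4}$$

All terms on the left are nonnegative, so $i=0$. Suppose that $|J|\le m/2$. Then $R\ge T/2$ and $V\le1+T^2/(4mL)$, so

$$R^2/V\ge\{4/T^2+1/(mL)\}^{-1}\ge L/5 .$$

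This contradicts (A.4). Thus more than $m/2$ decoys are selected, and all are false.

By (A.4), $d\sum_Ju_j^2\ge2L|J|-L/50$. The vector $(du_j)_{j\in J}$ therefore has squared length at least $0.99L|J|$. The vector whose $|J|$ entries all equal $\kappa dR/V$ has squared length at most $R^2/V\le L/50$. The true mean in this block is a multiple of $f$, so Lemma A.3 and the triangle inequality show that the prediction loss is at least $L|J|/2$.

Summing over blocks gives $\mathrm{FP}\ge cm/\lambda\ge c\Psi$ and $\mathrm{PE}\ge cL\Psi$.

*Step 5: The case $1\le\gamma<\gamma_0$.* Here $\lambda=L/\gamma$. Use the same blocks without decoys. As in Step 2, $u_0^2>6L$ with probability at least $c$. A single copy of $f$ then has score at least $u_0^2/2-3L>0$, so the block contributes a selected variable. Hence $\mathrm{Size}\ge c\gamma/L\ge c\Psi/\gamma_0$.

For prediction, use an orthogonal design. Even if $\alpha_0$ is revealed, the Bayes error is $s\gamma/(1+\gamma)$. Thus $\mathrm{PE}\ge1/2\ge L\Psi/(2\gamma_0^2)$. $\blacksquare$

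**Proof of Theorem 4.**

*Step 1: Upper bounds.* In (5) take $A=\gamma/\log\gamma$ and $\delta=1/\log\gamma$. This gives

$$\mathrm{FP}\le\mathrm{Size}\le(1+o(1))\frac{\gamma}{2L/\gamma+2\log\gamma}.$$

We may replace $\log\gamma$ by $\log L$ because $\log(L/\gamma)=o(L/\gamma)$. The product of $L$ and this bound is of larger order than $\gamma$, so (6) gives the bound for PE.

*Step 2: The design.* Fix $0<\eta<1/10$. Choose $q$ so that the length of an $N(0,I_q/q)$ vector is within $\eta/2$ of one with probability greater than $1-\eta$. Let $f_1,\dots,f_q$ be orthonormal, and let $\mathcal N$ be a finite $\eta/2$-net of the unit sphere in their span. Both $q$ and $\mathcal N$ stay fixed. Put

$$\Delta=\frac{2L}\gamma+4\log L,\quad m=\Big\lfloor\frac{(1-4\eta)L}{\Delta}\Big\rfloor,\quad t=\sqrt{2\ell},\quad\kappa=\frac{\sqrt L}{mt},\quad\nu=m^{-1/2}.$$

Then $m\to\infty$, $m\le L/\log L$, and eventually $\kappa\le1/m$.

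For each $v\in\mathcal N$, take $m$ new orthonormal vectors and subtract their average from each. Call the results $h_{v,1},\dots,h_{v,m}$. They satisfy

$$\Big\|\sum_kz_kh_{v,k}\Big\|^2=\sum_k(z_k-\bar z)^2. \tag{A.5}$$

A block contains $\lceil L/(q\gamma w)\rceil$ copies of each of $f_1,\dots,f_q$. For each *type* $(v,k)$ it also contains $\lceil1/(wL)\rceil$ decoys

$$x_j=(e_j+\sqrt\nu\,h_{v,k}+\kappa v)/\omega .$$

Here each $e_j$ is a new orthonormal direction, and $\omega^2=1+\nu(1-1/m)+\kappa^2\to1$.

There are $o(1/w)$ decoys, so the block has $(1+o(1))L/(\gamma w)$ columns. We use $(1-o(1))s\gamma/L$ orthogonal blocks and make the remaining columns orthogonal to all others.

Within a block, let $u$ and $\zeta$ be the projections of $Y$ onto the span of $f_1,\dots,f_q$ and the span of the $h_{v,k}$. Put $u_j=e_j'Y$ and $t_1^2=t^2-3\log L-4\log\log L$. With probability at least $1-\eta-o(1)$, all of the following hold:

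(a) No decoy is active, and $\|\zeta\|^2\le L/\sqrt{\log L}$.

(b) $(1-\eta)L\le\|u\|^2\le3L/2$, and $\|u-\sqrt L\,v^*\|^2\le\eta L$ for some $v^*\in\mathcal N$.

(c) Every decoy has $|u_j|\le t$, and every type contains a decoy with $u_j\ge t_1$.

For (a), the expected number of active decoys is $o(1)$. When there are none, $\|\zeta\|^2$ has mean at most $|\mathcal N|m=O(L/\log L)$.

For (b), each of the $q$ directions has $(1+o_p(1))L/(q\gamma)$ active copies, because $L/\gamma\to\infty$. Thus $u/\sqrt L$ converges in law to $N(0,I_q/q)$.

For (c), the expected number of inactive decoys with $|u_j|>t$ is at most $o(1/w)e^{-\ell}=o(1)$. Mills' ratio gives $\bar\Phi(t_1)/(wL)\ge c(\log L)^2$. The chance that some type has no decoy above $t_1$ is therefore at most $|\mathcal N|m\exp\{-c(\log L)^2\}=o(1)$.

*Step 3: A complete team has positive score.* For each $k$, choose a decoy of type $(v^*,k)$ with $u_j\ge t_1$, and give it coefficient $\omega t$ in (4). The $h$-components cancel, and the components along $v^*$ add to $\sqrt L\,v^*$. By (b), these contribute at least $(1-2\eta)L$ to the score.

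The $e_j$-component and the prior odds of each decoy together contribute

$$2u_jt-t^2-2\ell\ge-2t(t-t_1)=-(3+o(1))\log L.$$

The ridge term costs $(1+o(1))2L/\gamma$ per decoy. By Hadamard's inequality, the determinant costs at most $\log(1+\gamma)\le\log L$ per decoy. Consequently the maximal score in the block is eventually at least

$$(1-2\eta)L-(1+o(1))m\Delta\ge\eta L .$$

*Step 4: Every maximizer is large.* Take a maximizer with $i$ copies and decoy set $J$. Write its fitted mean as the orthogonal sum $F+\sqrt\nu H+\sum_Jb_je_j$. Here $F$ lies in the span of $f_1,\dots,f_q$, and $H=\sum z_{v,k}h_{v,k}$, where $z_{v,k}$ is the sum of the $b_j$ of type $(v,k)$.

By (c), $2u_jb_j-b_j^2-2\ell\le-(t-|b_j|)^2$. Also

$$2\sqrt\nu\,\zeta'H-\nu\|H\|^2\le2\|\zeta\|^2-\nu\|H\|^2/2.$$

Dropping the ridge and determinant terms from (4), we find

$$\eta L\le2u'F-\|F\|^2-\frac\nu2\|H\|^2-\sum_{j\in J}(t-|b_j|)^2-2\ell i+o(L). \tag{A.6}$$

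Since $2u'F-\|F\|^2\le\|u\|^2\le3L/2$, it follows that

$$i=0,\qquad\nu\|H\|^2\le4L,\qquad\sum_{j\in J}(t-|b_j|)^2\le2L. \tag{A.7}$$

In particular $F=\kappa\sum_vz_vv$, where $z_v=\sum_kz_{v,k}$.

Suppose that $|J|\le(1-\eta)m$. For every $v$, at least $\eta m$ of the $z_{v,k}$ are then zero. By (A.5), $\|H\|^2\ge(\eta/m)\sum_vz_v^2$. Therefore

$$\|F\|^2\le\kappa^2|\mathcal N|\sum_vz_v^2\le\frac{4|\mathcal N|L}{\eta\sqrt m}=o(L).$$

The right side of (A.6) is then at most $o(L)$, a contradiction.

Thus more than $(1-\eta)m$ decoys are selected, all false. The true mean is orthogonal to every $e_j$. By (A.7), the prediction loss is at least

$$\sum_Jb_j^2\ge\big(t\sqrt{|J|}-\sqrt{2L}\big)^2\ge(1-o(1))\,2L(1-\eta)m .$$

Summing over blocks, both $\mathrm{FP}$ and $\mathrm{PE}/(2L)$ are at least $\{(1-\eta)^2(1-4\eta)-o(1)\}\gamma/\Delta$. Let $\eta\downarrow0$. $\blacksquare$

**Proof of Theorem 5.** Apply Lemma A.3 with no copies of $f$ and with $\kappa^2=\rho/(1-\rho)$. Put

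$$t=\sqrt{2L},\qquad\Lambda=\log L,\qquad M=\sqrt{L/\Lambda}.$$

Then $L=\log K+O(1)$, $g\sim\tau^2t^2$, $1-d=O(1/L)$, and $p=t^2+\Lambda+O(1)$. With $b_j=\sqrt{1-\rho}\,\theta_j$, we have $u_j=b_j+\varepsilon_j$ and $u_0=\kappa\sum_jb_j+\varepsilon_0$, where the errors are independent standard normals.

*Step 1: Active predictors.* The number $|\alpha_0|$ and the values $b_j/t$, $j\in\alpha_0$, converge jointly in law to $N$ and $U_1,\dots,U_N$. Define

$$\alpha_+=\{j\in\alpha_0:|b_j|>t\},\qquad W_K=\sum_{j\in\alpha_0\setminus\alpha_+}b_j/t,\qquad D_K=\operatorname{dist}(W_K,\mathbb Z).$$

Then $W_K$ converges in law to $W$. It suffices to prove that $|\hat\alpha|/M=\sqrt{2/3}\,D_K+o_p(1)$.

For active $j$ we have $a_j=t^2-b_j^2+o_p(L)$. With probability tending to one, $a_j$ is negative on $\alpha_+$ and positive on $\alpha_0\setminus\alpha_+$. Moreover, these values $|a_j|/L$ are bounded away from zero in probability.

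*Step 2: Inactive predictors.* Let $u_{(i)}$ be the $i$th largest inactive $u_j$. Represent uniform order statistics as ratios of sums of exponential variables. The strong law then shows that $K\bar\Phi(u_{(i)})/i$ is bounded away from zero and infinity in probability, uniformly in $i$. By Mills' ratio, uniformly for $i\le L$,

$$u_{(i)}^2=t^2-\Lambda-2\log i+O_p(1),\qquad a_{(i)}=2\Lambda+2\log i+O_p(1). \tag{A.8}$$

The same holds when the predictors are ranked by $-u_j$ or by $|u_j|$. With probability tending to one, every inactive $j$ therefore satisfies $a_j\ge\Lambda$, $|u_j|\le t$, and

$$0\le t-d|u_j|\le(t^2-d^2u_j^2)/t\le a_j/t .$$

The last inequality holds because $d(1-d)u_j^2=O(1)$ and $p-t^2\to\infty$.

Subtract the constant $\sum_{\alpha_+}a_j$ from (A.2), and write $J_0=J\setminus\alpha_0$. The cost becomes

$$\Gamma'(J)=\sum_{j\in J_0}a_j+\sum_{j\in(J\cap\alpha_0)\triangle\alpha_+}|a_j|+\frac{R^2}V+\log V,$$

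in which every term is nonnegative. If $J\cap\alpha_0=\alpha_+$, the preceding inequalities give

$$\Big|\frac R{\kappa t}-\Big(W_K-\sum_{j\in J_0}\operatorname{sign}u_j\Big)\Big|\le t^{-2}\sum_{j\in J_0}a_j+O_p(1/t), \tag{A.9}$$

with a remainder that does not depend on $J$.

*Step 3: An upper bound on the minimal cost.* Fix $\eta>0$ and put $x=\sqrt{2/3}\,D_K+\eta$. Let $q=O_p(1)$ be an integer nearest to $W_K$. Choose an integer $k=xM+O(1)$ with the parity of $q$. Add to $\alpha_+$ the $(k+q)/2$ inactive predictors with the largest $u_j$ and the $(k-q)/2$ with the smallest.

By (A.8), each added predictor has $a_j\le(3+o_p(1))\Lambda$, uniformly. By (A.9), $|R|/(\kappa t)=D_K+o_p(1)$. Also $V=(1+o_p(1))\kappa^2xM$ and $t^2=2M^2\Lambda$. This model therefore has

$$\frac{\Gamma'}{M\Lambda}\le3x+\frac{2D_K^2}x+o_p(1)\le2\sqrt6\,D_K+3\eta+o_p(1).$$

Because $\eta$ is arbitrary,

$$\Gamma'(\hat\alpha)\le M\Lambda\{2\sqrt6\,D_K+o_p(1)\}. \tag{A.10}$$

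*Step 4: The size of the minimizer.* Since $M\Lambda=o(L)$, Step 1 and (A.10) imply that $\hat\alpha\cap\alpha_0=\alpha_+$ with probability tending to one. Each inactive predictor costs at least $\Lambda$, so $\hat k=|\hat\alpha\setminus\alpha_0|=O_p(M)$.

Evaluate $R$ and $V$ at $\hat\alpha$, and set

$$\hat x=\frac V{\kappa^2M}=\frac{\hat k}M+o_p(1),\qquad\hat D=\frac{|R|}{\kappa t}.$$

By (A.9) and (A.10), $\hat D\ge D_K-o_p(1)$. By (A.8) and $k!\ge(k/e)^k$,

$$\sum_{j\in\hat\alpha\setminus\alpha_0}a_j\ge2\hat k\Lambda+2\log\hat k!-O_p(M)\ge M\Lambda\{3\hat x-o_p(1)\}.$$

Here we used $2\log M\sim\Lambda$ and the fact that $y\log y$ is bounded below. Substituting in (A.10) gives

$$2\sqrt6\,\hat D+\frac{(\sqrt3\,\hat x-\sqrt2\,\hat D)^2}{\hat x}=3\hat x+\frac{2\hat D^2}{\hat x}\le2\sqrt6\,D_K+o_p(1).$$

Hence $\hat D=D_K+o_p(1)$. Because $\hat x=O_p(1)$, it also follows that $\hat x=\sqrt{2/3}\,D_K+o_p(1)$. Finally, $|\hat\alpha|/M=\hat x+o_p(1)$. $\blacksquare$

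## APPENDIX B: Full-Rank Designs and Estimated Variance

1. Theorems 3 and 4 remain true when the suprema are restricted to designs of full rank. Given a Gram matrix $G$, take $X_\eta=\{(1-\eta)G+\eta I\}^{1/2}$. For fixed $(\theta,\varepsilon)$, the scores and fitted means of all models are continuous in $\eta$. For small $\eta$, every maximizer at $X_\eta$ is therefore a maximizer at $X_0$. The lower bounds for our singular designs were proved for every maximizer, so Fatou's lemma carries them to the limit inferior as $\eta\downarrow0$.

2. The quantities Size and FP are also the large-sample limits for the rescaled rule with a consistent plug-in estimate $\hat\sigma$. Fix $K$, $w$, $\gamma$, and a nonsingular $G$. Let $n\to\infty$ with normal errors and local coefficients $\beta=\sigma\theta/\sqrt n$, where $\theta$ follows (3). The plug-in rule replaces $\xi=X'Y$ in (4) by $(\sigma/\hat\sigma)\xi$. The difference between two scores is a nonzero polynomial in $\xi$, and $\xi$ has a density that does not depend on $n$. Ties thus have probability zero, and the two rules agree with probability tending to one. Model sizes are bounded by $K$, so their expectations converge.
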